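\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{alg}[thm]{Algorithm}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\conv}{conv}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}
\title{The depth hierarchy of Generalized Modular String-Averaging and the
exact distance to the nearest common fixed point}
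\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Generalized Modular String-Averaging (GMSA) procedure allows compositions
and convex combinations of input operators to be nested. We ask what nesting
achieves, and measure this by how close the limit of the algorithm can be
brought to the common fixed point nearest to the starting point. With at most
$K$ recursive steps per iteration, the best bound that can be guaranteed is
exactly $\gamma_{\lceil K/2\rceil}$ times the initial distance to the common
fixed point set. The constants come from an explicit recursion, with
$\gamma_1=1/2$, $\gamma_2=1/(2\sqrt e)$ and $\gamma_m\sim c\,2^{-m/2}$ for some
$c>0$. The upper bound holds for infinitely many input operators in a real
Hilbert space, under the usual regularity assumptions, and is approached by
schemes that do not depend on the operators. The lower bound holds already for
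two metric projections in $\RR^3$, however the strings, weights and relaxation
parameters are chosen. In particular, three recursive steps can reach feasible
points that no Dynamic String-Averaging method approaches. For the cone of
positive semidefinite $2\times2$ matrices and one of its tangent planes, every
level of nesting produces operators that are not limits of operators from the
lower levels.
\end{abstract}

\section{Introduction}

String-averaging, due to Censor, Elfving and Herman \cite{CEH}, builds an
algorithmic operator in two stages: the input operators are composed along
strings, and the results are averaged. In the Dynamic String-Averaging of Censor
and Zaslavski \cite{CZ}, the strings and weights may change at every iteration.
Reich and Zalas \cite{RZ} lifted the restriction to two stages. In their modular
procedure, any operator already built may enter further compositions and convex
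combinations. Barshad, Gibali and Reich \cite{BGR} extended this to infinitely
many input operators under the name Generalized Modular String-Averaging (GMSA).
Barshad and Censor \cite{BC} then studied its strong convergence, perturbation
resilience and superiorization, assuming that the numbers $N_k$ of recursive
steps used in the iterations are bounded.

One attraction of modularity, stressed in \cite{BC}, is that it yields schemes
which earlier frameworks do not contain. It is natural to ask whether these
schemes can do anything that plain string-averaging cannot. The convergence
theorems do not tell, since their conclusion is the same for every bound on
$N_k$. For affine input operators the answer is negative, because composition
distributes over convex combinations and every module is an average of strings.
For nonlinear ones, a long run of string-averaging might still imitate any
module. To our knowledge this question has not been treated, either in the
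papers above or in the later work \cite{BC2,CNR,RC}.

In this paper we answer it by looking at where the algorithm goes. Let $C$ be the
common fixed point set and $x^0$ the starting point. Fej\'er monotonicity shows
that the limit $x^\infty$ satisfies
\begin{equation}\label{eq:goal}
\|x^\infty-P_C(x^0)\|\le\gamma\,d(x^0,C)
\end{equation}
with $\gamma=1$. We determine how far $\gamma$ can be lowered. Define, for
$t\ge0$ and $m=0,1,2,\dots$,
\begin{equation}\label{eq:g}
g_0(t):=\sqrt{1+t^2},\quad
g_{m+1}(t):=\exp\int_0^t\Big(1-\frac1{g_m(u)}\Big)\frac{du}{u},\quad
\gamma_m:=\lim_{t\to\infty}\frac{g_m(t)}t .
\end{equation}
Our main result (Theorems \ref{thm:upper} and \ref{thm:lower}, combined in
Corollary \ref{cor:exact}) is that \emph{the infimum of the constants $\gamma$
that GMSA methods with $N_k\le K$ can guarantee in \eqref{eq:goal} is
$\gamma_{\lceil K/2\rceil}$}. If one counts only the nested levels of averaging,
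the constant for $m$ levels is $\gamma_m$. Dynamic String-Averaging thus has the
constant $\gamma_1=1/2$, the next level has $\gamma_2=0.303\ldots$, and each
further level gains a factor that tends to $\sqrt2$.

For closed linear subspaces, cyclic projections already converge to $P_C(x^0)$,
by Halperin's theorem \cite{Halperin}. For general convex sets it is well known
that they need not, and the nearest point is computed by methods that carry
additional data, such as those of Dykstra \cite{BD}, Haugazeau (see
\cite{BaCo}) and Halpern \cite{Halpern,Bauschke}. The last of these, which has a
string-averaging version \cite{CN}, is the closest to our subject. Its $k$-th
iterate, as a function of $x^0$, is a module with $k$ levels of averaging, so it
shows that unbounded nesting can approximate $P_C$. It does not show that
nesting is needed, or what a given amount of it can achieve.

Several ideas in our proofs have earlier sources. The passage from an arbitrary
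nonexpansive retraction to a sunny one, which in Hilbert space is the metric
projection, goes back to Bruck \cite{Bruck}. The use of a hyperplane and a cone
to force projection methods along an almost spherical path is due to Hundal
\cite{Hundal}; see also \cite{BT}. In the variable $\log t$, the recursion for
$1/g_m$ has the form of the continuum cascade equation studied by Itoh and
Krapivsky \cite{IK}, and the two-term lower bound in Lemma \ref{lem:g} is a
standard device for traveling fronts.

Section \ref{sec:prelim} describes the setting and the functions \eqref{eq:g}.
Section \ref{sec:upper} constructs GMSA methods that approach the constants
$\gamma_m$, and Section \ref{sec:lower} shows that no choice of parameters does
better. Section \ref{sec:apps} contains the consequences for Dynamic
String-Averaging and for superiorization.

\section{Preliminaries}\label{sec:prelim}

We write $\NN:=\{0,1,2,\dots\}$ and let $\HH$ be a real Hilbert space. The
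following notation is used.
\begin{itemize}
\item $Id$ is the identity and $\Fix T$ is the fixed point set of
$T:\HH\to\HH$.
\item $Id+\alpha(T-Id)$ is the $\alpha$-relaxation of $T$.
\item $P_C$ and $d(\cdot,C)$ are the metric projection onto, and the distance
to, a nonempty, closed and convex set $C$.
\item $\conv\cS$ is the set of finite convex combinations of members of a set
$\cS$ of operators.
\end{itemize}

\subsection{Input operators}

Our assumptions on the input operators are those of \cite[Theorem 3.2(ii)]{BC}.
As in \cite{RZ}, the identity is one of the inputs.

\begin{defn}\label{def:regular}
A sequence $\{U_i\}_{i=0}^\infty$ of operators on $\HH$, with $U_0=Id$ and
$C:=\bigcap_{i=0}^\infty\Fix U_i\neq\emptyset$, is a \emph{regular family} if:
\begin{enumerate}
\item Each $U_i$ is \emph{$2^{-1}$-strongly quasi-nonexpansive}: for all
$x\in\HH$ and $z\in\Fix U_i$,
\[
\|U_i(x)-z\|^2\le\|x-z\|^2-\tfrac12\|U_i(x)-x\|^2 .
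\]
\item Each $U_i$ is \emph{approximately shrinking}: if $\{x^k\}$ is bounded and
$U_i(x^k)-x^k\to0$, then $d(x^k,\Fix U_i)\to0$.
\item The fixed point sets are \emph{boundedly regular}: if $\{x^k\}$ is bounded
and $d(x^k,\Fix U_i)\to0$ for each $i$, then $d(x^k,C)\to0$.
\end{enumerate}
\end{defn}

By (i), the set $C$ is closed and convex.

\begin{example}\label{ex:proj}
Let $A$ and $B$ be intersecting closed and convex sets in a finite-dimensional
space. Then $U_1:=P_A$, $U_2:=P_B$ and $U_i:=Id$ for all other $i$ form a regular
family. Conditions (i) and (ii) hold for every metric projection, and (iii)
follows by compactness. We call it the family of the pair $(A,B)$.
\end{example}

A sequence $\{x^k\}$ is \emph{Fej\'er monotone} with respect to $C$ if
$\|x^{k+1}-z\|\le\|x^k-z\|$ for all $k$ and all $z\in C$. In that case
$d(x^k,C)$ is nonincreasing.

\begin{thm}[{\cite[Theorem 2.16(v)]{BB}}]\label{thm:fejer}
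If $\{x^k\}$ is Fej\'er monotone with respect to a nonempty, closed and convex
set $C$ and $d(x^k,C)\to0$, then $\{x^k\}$ converges in norm to a point of $C$.
\end{thm}

\subsection{The GMSA procedure and its depth}

The GMSA procedure with $N$ \emph{recursive steps} builds modules
$V_1,\dots,V_N$ and outputs $V_N$. Each $V_n$ is one of the following:
\begin{itemize}
\item a \emph{relaxed input}, that is, an $\alpha$-relaxation of some $U_i$ with
$\alpha\in[0,2]$;
\item a convex combination of finitely many operators taken from the inputs and
from $V_1,\dots,V_{n-1}$;
\item a composition of finitely many such operators, with repetitions allowed.
\end{itemize}
In \cite{BC} the weights are at least some $\varepsilon>0$ and the relaxations
are further restricted. The methods we construct respect these restrictions, and
our lower bounds do not need them.

An average of many strings takes many recursive steps but involves no nesting.
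We therefore also use a second measure.

\begin{defn}
Let $\cS_0$ be the set of \emph{strings}, that is, finite compositions of relaxed
inputs. For $m\in\NN$, let $\cS_{m+1}$ be the set of finite compositions of
members of $\conv\cS_m$.
\end{defn}

\begin{alg}\label{alg:main}
Given $x^0\in\HH$, outputs $T_k$ of the GMSA procedure with $N_k$ recursive
steps, and numbers $\lambda_k>0$, set
\[
x^{k+1}:=x^k+\lambda_k\big(T_k(x^k)-x^k\big),\qquad k\in\NN .
\]
\end{alg}

By a \emph{run} we mean a sequence generated by Algorithm \ref{alg:main} that is
Fej\'er monotone with respect to $C$. This covers the parameters of
\cite[Theorem 3.2(i)]{BC}, as well as extrapolated parameters such as those of
\cite{Combettes}. A run has \emph{at most $K$ recursive steps} if $N_k\le K$ for
all $k$. It has \emph{depth at most $m$}, where $m\ge1$, if
$T_k\in\conv\cS_{m-1}$ for all $k$. Depth one is Dynamic String-Averaging with
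arbitrary strings and weights. If the depth is at most $m$ and $\lambda_k\le1$
for all $k$, then all the maps $x^0\mapsto x^k$ belong to $\cS_m$.

\subsection{The functions that determine the constants}

\begin{lem}\label{lem:g}
The functions $g_m$ in \eqref{eq:g} have the following properties.
\begin{enumerate}
\item Each $g_m$ is smooth, nondecreasing and convex on $[0,\infty)$, with
$g_m(0)=1$ and $g_m'(0)=0$. Moreover, $g_{m+1}(t)\le g_m(t/\sqrt2)$.
\item The limits $\gamma_m$ exist, and $\gamma_0=1$, $\gamma_1=1/2$,
$\gamma_2=1/(2\sqrt e)$.
\item The sequence $\{2^{m/2}\gamma_m\}$ is nonincreasing and is bounded below
by $1/51$. In particular, $\gamma_m\sim c\,2^{-m/2}$ for some $c>0$.
\end{enumerate}
\end{lem}

\begin{proof}
\textit{(i)} Suppose that $g_m$ is smooth, nondecreasing and convex with
$g_m(0)=1$, as is true for $m=0$. Put $F:=1-1/g_m$. Then $F(t)/t$ is smooth and
nonnegative on $[0,\infty)$. Hence $g_{m+1}$ is smooth and nondecreasing,
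$g_{m+1}(0)=1$, and
\begin{equation}\label{eq:ode}
t\,g_{m+1}'=(1-1/g_m)\,g_{m+1}.
\end{equation}
Differentiating, we get
\[
\frac{t^2g_{m+1}''}{g_{m+1}}=tF'-F(1-F)=\frac{tg_m'-g_m+1}{g_m^2}\ge0,
\]
because $g_m(t)-tg_m'(t)\le g_m(0)=1$ by convexity. So $g_{m+1}$ is convex.

The substitution $q=\sqrt{1+t^2}$, for which $dt/t=q\,dq/(q^2-1)$, gives
\begin{equation}\label{eq:g12}
g_1(t)=\frac{1+q}2,\qquad g_2(t)=\frac{1+q}2\exp\Big(\frac1{1+q}-\frac12\Big).
\end{equation}
In particular, $g_1(t)\le\sqrt{(1+q^2)/2}=g_0(t/\sqrt2)$. The transformation
$g_m\mapsto g_{m+1}$ preserves order and commutes with dilations of $t$, so
$g_{m+1}(t)\le g_m(t/\sqrt2)$ for all $m$. Finally, $1\le g_m\le g_0$ implies
$g_m'(0)=0$.

\textit{(ii)} By (i), the quotient $(g_m(t)-1)/t$ is nondecreasing and at most
$1$. Thus $\gamma_m$ exists and is its supremum. The three values follow from
\eqref{eq:g} and \eqref{eq:g12}.

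\textit{(iii)} By (i), $\gamma_{m+1}\le\gamma_m/\sqrt2$. Put
$\ell_m:=\log g_m$ and $\tau_m:=2^{-(m+1)/2}t$. Then
$\ell_m(t)\le\ell_0(2^{-m/2}t)\le\tau_m^2$. We show by induction that
\begin{equation}\label{eq:sub}
\ell_m(t)\ge\tau_m^2-9\tau_m^3\qquad\text{for all }t\ge0 .
\end{equation}
For $m=0$, we have
$\ell_0=\frac12\log(1+2\tau_0^2)\ge\tau_0^2/(1+2\tau_0^2)\ge\tau_0^2-\tau_0^3$.
Every $\ell\ge0$ satisfies
$1-e^{-\ell}\ge\ell/(1+\ell)\ge\ell-\frac12\ell^{3/2}$. So if \eqref{eq:sub}
holds for $m$, then $1-1/g_m\ge\tau_m^2-\frac{19}2\tau_m^3$. Integration against
$dt/t$ yields
\[
\ell_{m+1}\ge\frac{\tau_m^2}2-\frac{19}6\tau_m^3
=\tau_{m+1}^2-\frac{19\sqrt2}3\tau_{m+1}^3\ge\tau_{m+1}^2-9\tau_{m+1}^3 .
\]
Now choose $t$ with $\tau_m=1/18$. Then
$\gamma_m\ge(g_m(t)-1)/t\ge\ell_m(t)/t\ge2^{-(m+1)/2}/36$, and
$36\sqrt2<51$.
\end{proof}

We work with the homogeneous versions of these functions,
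\[
\Phi_m(s,h):=s\,g_m(|h|/s)\quad(s>0),\qquad\Phi_m(0,h):=\gamma_m|h| .
\]

\begin{lem}\label{lem:Phi}
For each $m\in\NN$, the function $\Phi_m$ is continuous for $s\ge0$, convex and
differentiable for $s>0$, and smooth on $(0,\infty)\times[0,\infty)$. It satisfies
$s\le\Phi_m(s,h)\le\Phi_0(s,h)=\sqrt{s^2+h^2}$. For $s>0$ and $h\ge0$ we have
$0<\partial_s\Phi_m\le1$, $0\le\partial_h\Phi_m\le1$ and
\begin{equation}\label{eq:key}
(\Phi_m-s)\,\partial_s\Phi_{m+1}=h\,\partial_h\Phi_{m+1}.
\end{equation}
\end{lem}

\begin{proof}
The function $\Phi_m$ is the perspective of the convex and differentiable
function $t\mapsto g_m(|t|)$, and $1\le g_m\le g_0$. Together with the definition
of $\gamma_m$, this proves the first two sentences. With $t=h/s$ we have
$\partial_h\Phi_m=g_m'(t)\in[0,\gamma_m]$ and $\partial_s\Phi_0=1/g_0(t)$. By
\eqref{eq:ode}, $\partial_s\Phi_{m+1}=g_{m+1}(t)/g_m(t)\in(0,1]$, and both sides
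of \eqref{eq:key} equal $s(1-1/g_m(t))g_{m+1}(t)$.
\end{proof}

Identity \eqref{eq:key} says that the chord of a level curve of $\Phi_m$, drawn
from $(s,h)$ to the point $(\Phi_m(s,h),0)$, is tangent at $(s,h)$ to a level
curve of $\Phi_{m+1}$. Both of our bounds rest on this fact.

\section{GMSA methods that approach the nearest common fixed
point}\label{sec:upper}

In this section $\{U_i\}_{i=0}^\infty$ is a regular family. For $n\ge2$ and
$m\in\NN$ define
\begin{equation}\label{eq:Q}
Q_{0,n}:=(U_n\cdots U_2U_1)^n,\qquad
Q_{m+1,n}:=\Big(\big(1-\tfrac1n\big)Id+\tfrac1nQ_{m,n}\Big)^{n^2},
\end{equation}
where powers denote compositions. The operator $Q_{m,n}$ belongs to $\cS_m$ and
is built in $2m+1$ recursive steps. It does not increase the distance to any
point of $C$. We start with the strings.

\begin{lem}\label{lem:base}
As $n\to\infty$, we have $d(Q_{0,n}(x),C)\to0$ uniformly for $x$ in bounded sets.
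\end{lem}

\begin{proof}
It suffices to show that $d(Q_{0,n}(x_n),C)\to0$ for every bounded sequence
$\{x_n\}$. Fix $z\in C$ and put $R:=\sup_n\|x_n-z\|$. The evaluation of
$Q_{0,n}(x_n)$ consists of $n$ sweeps through $U_1,\dots,U_n$. During one of
them, the squared distance to $z$ drops by at most $R^2/n$. Let $y_{n,0}$ be the
first point of this sweep and let $y_{n,i}:=U_i(y_{n,i-1})$ for $1\le i\le n$. By
Definition \ref{def:regular}(i), $\|y_{n,i}-y_{n,i-1}\|^2\le2R^2/n$.

Fix $i\ge1$ and let $n\to\infty$. Then $y_{n,i-1}-y_{n,0}\to0$, and
$d(y_{n,i-1},\Fix U_i)\to0$ since $U_i$ is approximately shrinking. Hence
$d(y_{n,0},\Fix U_i)\to0$ for each $i$. Bounded regularity gives
$d(Q_{0,n}(x_n),C)\le d(y_{n,0},C)\to0$.
\end{proof}

The next lemma reduces the geometry of $\HH$ to two coordinates, namely $d(x,C)$
and
\[
s(x,z):=\sqrt{\|x-z\|^2-d(x,C)^2},\qquad x\in\HH,\ z\in C .
\]

\begin{lem}\label{lem:step}
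For each $m\in\NN$ and $r>0$ there are nonnegative numbers $\eta_n\to0$ such that
\begin{equation}\label{eq:acc}
d(Q_{m,n}(x),C)\le\eta_n\quad\text{and}\quad
\|Q_{m,n}(x)-z\|\le\Phi_m\big(s(x,z),d(x,C)\big)+\eta_n
\end{equation}
whenever $x\in\HH$ and $z\in C$ have norms at most $r$.
\end{lem}

\begin{proof}
For $m=0$ this follows from Lemma \ref{lem:base}, since
$\Phi_0(s(x,z),d(x,C))=\|x-z\|$. Assume the statement for $m$. Fix $r>0$ and let
$\eta_n$ be the numbers that correspond to $m$ and the radius $3r$. Fix also
$\theta\in(0,1]$ and a positive integer $M$, and let $n\ge\max\{M,2\}$.

Let $x\in\HH$ and $z\in C$ have norms at most $r$, and define
\[
y_0:=x,\qquad y_{j+1}:=y_j+\tfrac1n\big(Q_{m,n}(y_j)-y_j\big).
\]
This sequence is Fej\'er monotone with respect to $C$, so $\|y_j-z\|\le2r$ and
$\|y_j\|\le3r$. Also $y_{n^2}=Q_{m+1,n}(x)$. Put
\[
h_j:=d(y_j,C),\qquad s_j:=s(y_j,z),\qquad\sigma_j:=\sqrt{s_j^2+\theta^2},\qquad
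b_j:=\Phi_m(\sigma_j,h_j).
\]
The convexity of $d(\cdot,C)$ and \eqref{eq:acc} give
\begin{equation}\label{eq:h}
h_{j+1}\le h_j-\frac{h_j}n+\frac{\eta_n}n .
\end{equation}

To estimate $\sigma_{j+1}$, write $p:=P_C(y_j)$, $q:=Q_{m,n}(y_j)$ and
$a:=\|p-z\|$. The convex function $d(\cdot,C)^2$ has gradient $2(y_j-p)$ at
$y_j$, so $h_{j+1}^2\ge h_j^2+\frac2n\langle y_j-p,q-y_j\rangle$. Subtract this
from the expansion of $\|y_{j+1}-z\|^2$ and use $\|q-y_j\|\le4r$ to obtain
\begin{equation}\label{eq:s2}
\sigma_{j+1}^2-\sigma_j^2\le\frac2n\langle p-z,q-y_j\rangle+\frac{16r^2}{n^2}.
\end{equation}
Expanding $h_j^2=\|(y_j-z)-(p-z)\|^2$ shows that
$2\langle p-z,y_j-z\rangle=s_j^2+a^2$. The projection inequality
$\|y_j-z\|^2\ge h_j^2+a^2$ and Lemma \ref{lem:Phi} give
$a\le s_j\le\sigma_j\le b_j$. Moreover, $\|q-z\|\le b_j+\eta_n$ by
\eqref{eq:acc} and the monotonicity of $\Phi_m$. Therefore
\begin{align*}
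2\langle p-z,q-y_j\rangle&\le2a(b_j+\eta_n)-a^2-s_j^2\\
&\le2\sigma_j(b_j+\eta_n)-\sigma_j^2-s_j^2
=2\sigma_j(b_j-\sigma_j+\eta_n)+\theta^2,
\end{align*}
where we used that $a\mapsto2a(b_j+\eta_n)-a^2$ increases on $[0,b_j]$. Since
$\sigma_{j+1}-\sigma_j\le(\sigma_{j+1}^2-\sigma_j^2)/(2\sigma_j)$ and
$\sigma_j\ge\theta$, it follows from \eqref{eq:s2} that
\begin{equation}\label{eq:sigma}
\sigma_{j+1}\le\sigma_j+\frac{b_j-\sigma_j}n+\frac{\eta_n+\theta}n
+\frac{8r^2}{\theta n^2}.
\end{equation}

The points $(\sigma_j,h_j)$ and $(b_j,0)$ lie in the rectangle
$[\theta,2r+1]\times[0,2r]$, on which $\Phi_{m+1}$ is smooth. By \eqref{eq:key},
the derivative of $\Phi_{m+1}$ at $(\sigma_j,h_j)$ in the direction
$(b_j-\sigma_j,-h_j)$ vanishes. On the nonnegative quadrant, $\Phi_{m+1}$ is
nondecreasing and $1$-Lipschitz in each variable. Thus \eqref{eq:h},
\eqref{eq:sigma} and Taylor's formula yield
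\[
\Phi_{m+1}(\sigma_{j+1},h_{j+1})\le\Phi_{m+1}(\sigma_j,h_j)
+\frac{2\eta_n+\theta}n+\frac{c}{n^2},
\]
where $c$ depends only on $m$, $r$ and $\theta$. Sum over $j<J:=Mn$ and use
$\sigma_0\le s_0+\theta$ to get
\[
\sigma_J\le\Phi_{m+1}(\sigma_J,h_J)\le\Phi_{m+1}(s_0,h_0)+\theta
+M\Big(2\eta_n+\theta+\frac cn\Big).
\]
By \eqref{eq:h}, $h_J\le2re^{-M}+\eta_n$. Since $J\le n^2$, Fej\'er monotonicity
gives
\[
d(y_{n^2},C)\le h_J\quad\text{and}\quad
\|y_{n^2}-z\|\le\|y_J-z\|\le\sigma_J+h_J .
\]
Let $\eta_n'$ be the least nonnegative number for which \eqref{eq:acc} holds with
$m+1$ and the radius $r$. We have shown that
$\limsup_n\eta_n'\le(M+1)\theta+2re^{-M}$. Letting first $\theta\to0$ and then
$M\to\infty$ gives $\eta_n'\to0$.
\end{proof}

Let $f_k$ be the exponent of $2$ in the prime factorization of $k+1$. This is the
control used in \cite{BGR,BC}. Each $i\in\NN$ occurs among any $2^{i+1}$
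consecutive terms of $\{f_k\}$.

\begin{thm}\label{thm:upper}
Let $\{U_i\}_{i=0}^\infty$ be a regular family and let $m\ge1$. For $n\ge2$,
consider Algorithm \ref{alg:main} with
\[
\lambda_k:=\frac1n,\qquad
T_k:=\begin{cases}Q_{m-1,n},&\text{if }k<n^2,\\ U_{f_k},&\text{if }k\ge n^2.\end{cases}
\]
Then the following assertions hold.
\begin{enumerate}
\item For each $x^0\in\HH$, the algorithm generates a run of depth at most $m$,
with at most $2m-1$ recursive steps, which converges in norm to a point
$x^\infty\in C$.
\item For each bounded set $X\subset\HH$ and each $\delta>0$, if $n$ is large
enough, then
\[
\|x^\infty-P_C(x^0)\|\le\gamma_m\,d(x^0,C)+\delta\qquad\text{for all }x^0\in X .
\]
\end{enumerate}
\end{thm}

\begin{proof}
\textit{(i)} Fej\'er monotonicity, the depth and the number of steps follow from
the observations after \eqref{eq:Q}. For $k\ge n^2$ and $z\in C$, the convexity of
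the squared norm gives
\[
\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\frac1{2n}\|U_{f_k}(x^k)-x^k\|^2 .
\]
Hence $U_{f_k}(x^k)-x^k\to0$ and $x^{k+1}-x^k\to0$. Fix $i$. Approximate
shrinking gives $d(x^k,\Fix U_i)\to0$ along the indices with $f_k=i$. These
indices have bounded gaps, so the same holds along the whole sequence. Now apply
bounded regularity and Theorem \ref{thm:fejer}.

\textit{(ii)} Take $z:=P_C(x^0)$, which ranges over a bounded set. We have
$x^{n^2}=Q_{m,n}(x^0)$ and $\|x^\infty-z\|\le\|x^{n^2}-z\|$. Since $s(x^0,z)=0$
and $\Phi_m(0,h)=\gamma_m|h|$, the claim follows from Lemma \ref{lem:step}.
\end{proof}

\begin{rem}
For fixed $n$, this method has bounded composition lengths, an admissible control,
and weights and relaxation parameters in $[1/n,1-1/n]$, so it lies within the
framework of \cite{BC}. Its form does not depend on the input operators, although
the value of $n$ needed in (ii) does. The theorem concerns what a given amount of
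nesting can reach. We make no claim of efficiency, since $Q_{m,n}$ uses
$n^{2m+2}$ evaluations of input operators.
\end{rem}

\section{The optimality of the constants}\label{sec:lower}

\subsection{Two interlaced chains of operator classes}

Consider a three-dimensional space with linear coordinates $y=(s,h,w)$. Fix
$\kappa\in(0,1]$ and a convex set $\Omega\subset\{y\mid s>0\}$, and put
$\Psi_m(y):=\Phi_m(s,\kappa h)$. For an operator $V$ we write
$V(y)=(s',h',w')$.

\begin{defn}
An operator $V$ is \emph{tame} if $V(\Omega)\subset\Omega$ and, for each
$y\in\Omega$, we have $h'=\vartheta h$ for some $\vartheta\in[0,1]$. Define
\begin{align*}
\cL_m&:=\{V\text{ tame}\mid(s'-s)\,\partial_s\Psi_m(y)+(h'-h)\,\partial_h\Psi_m(y)\ge0
\text{ for all }y\in\Omega\},\\
\cP_m&:=\{V\text{ tame}\mid\Psi_m(V(y))\ge\Psi_m(y)\text{ for all }y\in\Omega\}.
\end{align*}
\end{defn}

Compositions and convex combinations of tame operators are tame. It follows that
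$\cL_m$ is closed under convex combinations and that $\cP_m$ is closed under
compositions.

\begin{lem}\label{lem:chain}
The following assertions hold.
\begin{enumerate}
\item If $V$ is tame and, for each $y\in\Omega$ and a corresponding $\vartheta$,
\begin{equation}\label{eq:chord}
s'-s\ge(1-\vartheta)\big(\Psi_m(y)-s\big),
\end{equation}
then $V\in\cL_{m+1}$.
\item $\cL_0\subset\cP_0\subset\cL_1\subset\cP_1\subset\cL_2\subset\cdots$.
\item If all relaxed inputs belong to $\cL_j$, then $\cS_m\subset\cP_{j+m}$ and
$\conv\cS_m\subset\cL_{j+m+1}$ for all $m$. Moreover, every output of the GMSA
procedure with at most $2m$ recursive steps belongs to $\cL_{j+m}$.
\end{enumerate}
\end{lem}

\begin{proof}
\textit{(i)} Identity \eqref{eq:key} is unaffected by rescaling $h$ or changing
its sign, so it holds for the functions $\Psi_m$. Since $\partial_s\Psi_{m+1}>0$
and $h'-h=-(1-\vartheta)h$, we get
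\[
(s'-s)\,\partial_s\Psi_{m+1}+(h'-h)\,\partial_h\Psi_{m+1}
\ge(1-\vartheta)\big[(\Psi_m-s)\,\partial_s\Psi_{m+1}-h\,\partial_h\Psi_{m+1}\big]=0 .
\]

\textit{(ii)} The inclusion $\cL_m\subset\cP_m$ holds because $\Psi_m$ is convex.
Let $V\in\cP_m$, $y\in\Omega$ and $b:=\Psi_m(y)$. The convex function $\Phi_m$
equals $b$ both at $(s,\kappa h)$ and at $(b,0)$. Hence
\[
\Phi_m\big(\vartheta s+(1-\vartheta)b,\kappa\vartheta h\big)\le b
\le\Phi_m(s',\kappa\vartheta h).
\]
As $\Phi_m$ is strictly increasing in its first variable,
$s'\ge\vartheta s+(1-\vartheta)b$. This is \eqref{eq:chord}, so
$V\in\cL_{m+1}$.

\textit{(iii)} The first statement follows by induction from (ii) and the closure
properties of the classes. Of any two consecutive classes in the chain (ii), one
is closed under compositions and the other under convex combinations. So either
operation, applied to members of one class, gives a member of the next. By
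induction, the module $V_n$ lies in the class that is $n$ places after $\cL_j$.
For $n=2m$ this class is $\cL_{j+m}$.
\end{proof}

\subsection{A plane and a power cone}

For an integer $p\ge1$ and a number $a>0$, consider the subsets
\begin{equation}\label{eq:AB}
A:=\{y\mid w=0\},\qquad B:=\{y\mid s\ge0,\ w\ge0,\ a|h|^{p+1}\le s^pw\}
\end{equation}
of the Euclidean space $\RR^3$. The set $B$ is a closed convex cone, because
weighted geometric means are concave. The intersection $C=A\cap B$ is the ray
$\{(s,0,0)\mid s\ge0\}$.

\begin{lem}\label{lem:cone}
Let $\kappa,\xi\in(0,1)$ and $\Omega:=\{y\mid s\ge\xi,\ \|y\|\le2\}$. There are
$p$ and $a$ such that, for every $\alpha\in[0,2]$, the $\alpha$-relaxations of
$P_A$ and $P_B$ belong to $\cL_0$.
\end{lem}

\begin{proof}
Choose $p$ with $p/(p+1)>\kappa^2$. Then choose $a$ so small that
$\nu:=a(p+1)(2/\xi)^p$ satisfies
\begin{equation}\label{eq:nu}
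\nu\le1\quad\text{and}\quad\kappa^2(1+\nu)(1+4\nu\xi^{-2})\le\frac p{p+1}.
\end{equation}
Since $0\in A\cap B$, none of the relaxations increases the norm. Those of $P_A$
do not change $s$ or $h$, so they belong to $\cL_0$.

For $P_B$ it suffices to consider $y\in\Omega\setminus B$, and by symmetry we may
take $h\ge0$. Write $P_B(y)=(\bar s,\bar h,\bar w)$. Since $B+(1,0,0)\subset B$,
the variational inequality for the projection gives $\bar s\ge s\ge\xi$. In the
half-space $s>0$, the set $B$ is the epigraph of the differentiable convex
function $f(s,h):=a|h|^{p+1}s^{-p}$. Therefore
\[
P_B(y)-y=\mu\big(-\nabla f(\bar s,\bar h),1\big),\qquad
0<\mu\le d(y,B)\le\|y\|\le2 .
\]
The second coordinate shows that $0\le\bar h\le h\le2$, and we obtain
\begin{equation}\label{eq:move}
h-\bar h=\mu a(p+1)\Big(\frac{\bar h}{\bar s}\Big)^p\le\nu\bar h,\qquad
\bar s-s=\frac p{p+1}\,\frac{\bar h}{\bar s}\,(h-\bar h).
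\end{equation}
Thus $h\le(1+\nu)\bar h$ and $\bar s\le s+4\nu/\xi\le(1+4\nu\xi^{-2})s$. By
\eqref{eq:nu} and \eqref{eq:move},
\begin{equation}\label{eq:tan}
s(\bar s-s)\ge\kappa^2h(h-\bar h).
\end{equation}
The $\alpha$-relaxation of $P_B$ has $s'=s+\alpha(\bar s-s)\ge\xi$ and
\[
h\ge h'=h-\alpha(h-\bar h)\ge(1-\nu)\bar h\ge0,
\]
so it is tame. The gradient of $\Psi_0$ at $y$ is a positive multiple of
$(s,\kappa^2h,0)$. Hence \eqref{eq:tan} shows that this relaxation belongs to
$\cL_0$.
\end{proof}

\begin{thm}\label{thm:lower}
For each $\delta\in(0,1)$ there are a plane $A$ and a closed convex cone $B$ in
$\RR^3$, and a point $x^0$ at distance $1$ from $C:=A\cap B$, with the following
property. If $m\ge1$, and a run from $x^0$ for the family of the pair $(A,B)$
either has depth at most $m$ or has at most $2m$ recursive steps, then
\[
\|x^k-P_C(x^0)\|\ge\gamma_m-\delta\qquad\text{for all }k\in\NN .
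\]
\end{thm}

\begin{proof}
Apply Lemma \ref{lem:cone} with $\kappa:=1-\delta/2$ and $\xi:=\delta/2$, and let
$x^0:=(\xi,1,0)\in\Omega$. Then $P_C(x^0)=(\xi,0,0)$ and $d(x^0,C)=1$. Under
either assumption on the run, Lemma \ref{lem:chain}(iii) gives $T_k\in\cL_m$ for
all $k$.

Suppose that $x^k\in\Omega$. Tame operators satisfy
$(h'-h)\,\partial_h\Psi_m\le0$, so members of $\cL_m$ do not decrease the
coordinate $s$. As $\lambda_k>0$, the first coordinate of $x^{k+1}$ is at least
$\xi$. Fej\'er monotonicity gives $\|x^{k+1}\|\le\|x^k\|\le2$. Thus
$x^{k+1}\in\Omega$, and the convexity of $\Psi_m$ yields
\[
\Psi_m(x^{k+1})\ge\Psi_m(x^k)+\lambda_k\langle\nabla\Psi_m(x^k),T_k(x^k)-x^k\rangle
\ge\Psi_m(x^k).
\]
By induction and Lemma \ref{lem:Phi},
\begin{equation}\label{eq:far}
\|x^k\|\ge\Psi_m(x^k)\ge\Psi_m(x^0)=\Phi_m(\xi,\kappa)\ge\Phi_m(0,\kappa)=\kappa\gamma_m
\end{equation}
for all $k$. Hence $\|x^k-P_C(x^0)\|\ge\kappa\gamma_m-\xi\ge\gamma_m-\delta$.
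\end{proof}

Note that the modules and parameters in Theorem \ref{thm:lower} may be chosen
with complete knowledge of $A$, $B$ and $x^0$.

\begin{cor}\label{cor:exact}
For every positive integer $K$,
\[
\sup\ \inf\ \frac{\|x^\infty-P_C(x^0)\|}{d(x^0,C)}=\gamma_{\lceil K/2\rceil}.
\]
The supremum is over all regular families in real Hilbert spaces and all
$x^0\notin C$. The infimum is over all runs from $x^0$ with at most $K$ recursive
steps that converge in norm to a point $x^\infty\in C$. For runs of depth at most
$m$, the corresponding value is $\gamma_m$. Both values are unchanged if the
supremum is restricted to pairs of metric projections in $\RR^3$.
\end{cor}

\begin{proof}
If $m=\lceil K/2\rceil$, then $2m-1\le K\le2m$. All assertions therefore follow
from Theorem \ref{thm:upper}, Theorem \ref{thm:lower} and Example \ref{ex:proj}.
\end{proof}

\begin{rem}
The constants do not improve if $C$ is required to have interior points. Replace
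$A$ in \eqref{eq:AB} by the half-space $\{y\mid w\le\eta\}$ with $\eta>0$. The
proof of \eqref{eq:far} is unchanged. The new intersections $C_\eta$ have nonempty
interior and decrease to $C$ as $\eta\to0$, so $P_{C_\eta}(x^0)\to P_C(x^0)$.
\end{rem}

\section{Applications to Dynamic String-Averaging and
superiorization}\label{sec:apps}

We first record that each level of nesting makes new feasible points available.

\begin{cor}\label{cor:new}
For each $m\ge1$ there are two closed convex sets in $\RR^3$, a point $x^0$, and a
run from $x^0$ with at most $2m+1$ recursive steps, such that the run converges to
a feasible point at positive distance from the set of all iterates of all runs
from $x^0$ of depth at most $m$.
\end{cor}

\begin{proof}
By Lemma \ref{lem:g}(iii), $\delta:=(\gamma_m-\gamma_{m+1})/3$ is positive. Take
the sets and the point from Theorem \ref{thm:lower}, and apply Theorem
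\ref{thm:upper} with $m+1$ in place of $m$. The distance in question is at least
$\delta$.
\end{proof}

For instance, take $\delta=0.01$ in Theorem \ref{thm:lower}. Every run of Dynamic
String-Averaging then stays at distance at least $0.49$ from the nearest feasible
point, whereas a GMSA run with three recursive steps has its limit within $0.31$
of that point.

The sets in Corollary \ref{cor:new} depend on $m$. We next show that one familiar
pair of sets exhibits the rate $2^{-m/2}$ and separates all the levels at once.

\begin{thm}\label{thm:psd}
Let $\HH$ be the space of symmetric matrices
$y=\left(\begin{smallmatrix}s&h\\h&w\end{smallmatrix}\right)$ with the Frobenius
norm. Let $A:=\{y\mid w=0\}$, let $B$ be the cone of positive semidefinite
matrices, and let $x:=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$.
For the family of the pair $(A,B)$ and each $m\in\NN$:
\begin{enumerate}
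\item $\gamma_{m+1}\le\inf_{V\in\cS_m}\|V(x)-P_C(x)\|\le\sqrt2\,\gamma_m$.
\item Some member of $\conv\cS_m$ lies outside the closure of $\cS_m$ in the
topology of pointwise convergence. Hence the closures of $\cS_0,\cS_1,\cS_2,\dots$
form a strictly increasing sequence.
\end{enumerate}
\end{thm}

\begin{proof}
\textit{(i)} Here $C=\{y\mid s\ge0,\ h=w=0\}$, so $P_C(x)=0$ and
$d(x,C)=\sqrt2$. The upper bound follows from Lemma \ref{lem:step} with $z=0$.

For the lower bound, take $\kappa:=1$ and $\Omega:=\{y\mid s>0,\ |w|\le s\}$. We
claim that all relaxed inputs belong to $\cL_1$. This is clear for $P_A$, whose
$\alpha$-relaxation only multiplies $w$ by $1-\alpha$. Let
$y\in\Omega\setminus B$ and put
\[
u:=\frac{s+w}2\ge0,\qquad v:=\frac{s-w}2\in[0,s],\qquad r:=\sqrt{v^2+h^2},\qquad
Z:=\begin{pmatrix}v&h\\h&-v\end{pmatrix}.
\]
Then $y=uI+Z$ has the eigenvalues $u\pm r$, so $r>u$. The projection onto $B$
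replaces the negative eigenvalue by zero, that is,
$P_B(y)=y+\frac{r-u}2(I-Z/r)$. Its $\alpha$-relaxation therefore sends $y$ to
\[
(u+\mu)I+\vartheta Z,\qquad\mu:=\frac{\alpha(r-u)}2\in[0,r],\qquad
\vartheta:=1-\frac\mu r\in[0,1].
\]
This matrix has $h'=\vartheta h$ and $|w'|\le s'$. Since
$v\mapsto\sqrt{v^2+h^2}-v$ is nonincreasing and $v\le s$,
\[
s'-s=(1-\vartheta)(r-v)\ge(1-\vartheta)\big(\Psi_0(y)-s\big)\ge0 .
\]
So the relaxation is tame, and Lemma \ref{lem:chain}(i) proves the claim.

By Lemma \ref{lem:chain}(iii), $\cS_m\subset\cP_{m+1}$. Thus
$\|V(y)\|\ge\Psi_{m+1}(V(y))\ge\Psi_{m+1}(y)$ for all $V\in\cS_m$ and
$y\in\Omega$. Every such $V$ is nonexpansive, so we may let $y\to x$ within
$\Omega$. This gives $\|V(x)\|\ge\Phi_{m+1}(0,1)=\gamma_{m+1}$.

\textit{(ii)} Let $\overline{\cS}_m$ denote the closure. Composition of
nonexpansive operators is jointly continuous for pointwise convergence, so
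$\overline{\cS}_m$ is closed under compositions. If it contained $\conv\cS_m$, it
would be the closure of that set, and hence convex. It would then contain $\cS_j$
for every $j$. By (i), we would have $\gamma_{m+1}\le\sqrt2\,\gamma_j$ for all
$j$, contrary to Lemma \ref{lem:g}(iii).
\end{proof}

For $m=1$, assertion (ii) says that some modular operator built from these two
projections cannot be approximated by any finite products of string-averaging
operators.

Finally, consider superiorization with the objective function
$\phi(y):=\|y-x^0\|$, whose unique minimizer over $C$ is $P_C(x^0)$. The first
alternative in \cite[Corollary 5.1]{BC} is that the perturbed algorithm converges
to a minimizer. Our constants bound from below the total perturbation that this
requires.

\begin{cor}\label{cor:sup}
Let $\delta$, $A$, $B$ and $x^0$ be as in Theorem \ref{thm:lower}. Consider a run
from $x^0$ of depth at most $m$, or with at most $2m$ recursive steps, for which
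each operator $W_k:=Id+\lambda_k(T_k-Id)$ is nonexpansive. Let $y^0:=x^0$ and
$y^{k+1}:=W_k(y^k+\beta_kv^k)$, where $\beta_k\ge0$ and $v^k\in\RR^3$. If
$\{y^k\}$ converges to the minimizer of $\phi$ over $C$, then
\[
\sum_{k=0}^\infty\beta_k\|v^k\|\ge\gamma_m-\delta .
\]
\end{cor}

\begin{proof}
Nonexpansiveness gives $\|y^k-x^k\|\le\sum_{j<k}\beta_j\|v^j\|$. Apply Theorem
\ref{thm:lower} and let $k\to\infty$.
\end{proof}

For perturbations in arbitrary directions, the constant $\gamma_m$ in Corollary
\ref{cor:sup} cannot be increased. Indeed, in the method of Theorem
\ref{thm:upper} with $n$ large, the single perturbation $P_C(x^0)-x^{n^2}$ has norm
at most $\gamma_m\,d(x^0,C)+\delta$ and moves the iterate to the minimizer, where
it remains.

\begin{thebibliography}{99}\small

\bibitem{BC} K. Barshad and Y. Censor, Strong convergence, perturbation
resilience and superiorization of Generalized Modular String-Averaging with
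infinitely many input operators, arXiv:2603.14270 (2026).

\bibitem{BC2} K. Barshad and Y. Censor, A new theorem of alternatives leading to
sufficient conditions for the superiorization guarantee question of Dynamic
String-Averaging in the inconsistent case, arXiv:2607.26489 (2026).

\bibitem{BGR} K. Barshad, A. Gibali and S. Reich, The generalized modular string
averaging procedure and its applications to iterative methods for solving various
nonlinear operator theory problems, \emph{Numer. Algorithms} \textbf{94} (2023),
1797--1818.

\bibitem{Bauschke} H. H. Bauschke, The approximation of fixed points of
compositions of nonexpansive mappings in Hilbert space, \emph{J. Math. Anal.
Appl.} \textbf{202} (1996), 150--159.

\bibitem{BB} H. H. Bauschke and J. M. Borwein, On projection algorithms for
solving convex feasibility problems, \emph{SIAM Rev.} \textbf{38} (1996),
367--426.

\bibitem{BaCo} H. H. Bauschke and P. L. Combettes, A weak-to-strong convergence
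principle for Fej\'er-monotone methods in Hilbert spaces, \emph{Math. Oper. Res.}
\textbf{26} (2001), 248--264.

\bibitem{BT} H. H. Bauschke and T. T. Tung, A family of alternating projection
examples whose Ces\`aro means fail to converge strongly, arXiv:2611.14829 (2026).

\bibitem{BD} J. P. Boyle and R. L. Dykstra, A method for finding projections onto
the intersection of convex sets in Hilbert spaces, in: \emph{Advances in Order
Restricted Statistical Inference}, Lecture Notes in Statistics 37, Springer,
1986, 28--47.

\bibitem{Bruck} R. E. Bruck, Nonexpansive projections on subsets of Banach
spaces, \emph{Pacific J. Math.} \textbf{47} (1973), 341--355.

\bibitem{CEH} Y. Censor, T. Elfving and G. T. Herman, Averaging strings of
sequential iterations for convex feasibility problems, in: \emph{Inherently
Parallel Algorithms in Feasibility and Optimization and Their Applications},
Elsevier, 2001, 101--113.

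\bibitem{CN} Y. Censor and A. Nisenbaum, String-averaging methods for best
approximation to common fixed point sets of operators: the finite and infinite
cases, \emph{Fixed Point Theory Algorithms Sci. Eng.} (2021), Article 9.

\bibitem{CNR} Y. Censor, A. Nisenbaum and S. Reich, Remotest operator control
string-averaging methods in feasibility-seeking, arXiv:2611.30201 (2026).

\bibitem{CZ} Y. Censor and A. J. Zaslavski, Convergence and perturbation
resilience of dynamic string-averaging projection methods, \emph{Comput. Optim.
Appl.} \textbf{54} (2013), 65--76.

\bibitem{Combettes} P. L. Combettes, Hilbertian convex feasibility problem:
convergence of projection methods, \emph{Appl. Math. Optim.} \textbf{35} (1997),
311--330.

\bibitem{Halperin} I. Halperin, The product of projection operators, \emph{Acta
Sci. Math. (Szeged)} \textbf{23} (1962), 96--99.

\bibitem{Halpern} B. Halpern, Fixed points of nonexpanding maps, \emph{Bull.
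Amer. Math. Soc.} \textbf{73} (1967), 957--961.

\bibitem{Hundal} H. S. Hundal, An alternating projection that does not converge
in norm, \emph{Nonlinear Anal.} \textbf{57} (2004), 35--61.

\bibitem{IK} Y. Itoh and P. L. Krapivsky, Continuum cascade model of directed
random graphs: traveling wave analysis, \emph{J. Phys. A} \textbf{45} (2012),
455002.

\bibitem{RC} D. Reem and Y. Censor, On the boundedness of infinite products of
relaxed projections: perturbations resilience and dynamic string-averaging,
arXiv:2607.25797 (2026).

\bibitem{RZ} S. Reich and R. Zalas, A modular string averaging procedure for
solving the common fixed point problem for quasi-nonexpansive mappings in Hilbert
space, \emph{Numer. Algorithms} \textbf{72} (2016), 297--323.

\end{thebibliography}
\end{document}
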